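# MINIMAX ESTIMATION OF A SMOOTH RATE FROM AGGREGATED CASES AND AGGREGATED POPULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A disease rate $p$ on the unit cube of $R^d$ is to be estimated from Poisson counts of about $n$ cases and from exact population totals, both reported by region. The population density $u$ is unknown. We assume that $p$ and $u$ are bounded away from zero and have Hölder smoothness $\beta$ and $\alpha\ge0$, with $\beta>\tau=\alpha+1$.

Call a partition regular if each region contains a ball comparable to its diameter. For every regular partition, whatever the sizes of its regions, we give an explicit geometric formula for the minimax integrated squared error, up to constant factors. When $\alpha>1$ the upper bound requires a local rank condition. For $N$ regular regions of comparable size the root mean square error has order $n^{-\beta/(2\beta+d)}+N^{-\tau/d}$.

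We also find the exact order for the best regular partition into $N$ regions, fixed or random. Unequal sizes and random boundaries can each improve the order. If the partition is stationary, weakly dependent and drawn independently of $p$ and $u$, the ecological bias can be turned into variance. Regions of diameter at most $h$ then give error $O((n^{-1}+h^{2\tau+d})^{\beta/(2\beta+d)})$.

AMS Subject Classifications: 62G05, 62C20, 62M30, 41A63.

Key Words: Aggregated data, Ecological bias, Disease mapping, Volume matching, Minimax rates, Random partitions.

## SIGNIFICANCE AND EXPLANATION

The incidence observed in a region is an average of the risk over the places where people live. If we do not know where in the region they live, we do not know which average has been observed, and more cases will not tell us. We determine how much this costs.

Suppose, for example, that the risk is a twice differentiable function in the plane, and that the population density is known only to lie between two positive bounds. With exact addresses the error has order $n^{-1/3}$. To retain this order, a fixed system of regions needs about $n^{2/3}$ regions, however they are shaped. About $n^{1/2}$ suffice if the boundaries are drawn suitably at random.

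The order of the operations also matters. Our estimates divide cases by population first and smooth afterwards.

## 1. Introduction

Cases of a disease are usually reported by administrative region, and a census gives the population of each region. From these two lists one wants to recover the risk $p(x)$ of a person living at $x$. Dyn and Wahba [3] introduced Laplacian histosplines for this purpose. They fit one surface to the population totals and another to the case counts, and divide the second by the first. Their theorems describe the two surfaces. Here we ask how accurately $p$ itself can be recovered, by any method, and how the answer depends on the regions.

Let $\Omega=[0,1]^d$. A *map* $\mathcal P$ is a partition of $\Omega$ into finitely many measurable *cells* $\Omega_i$, of positive volume $|\Omega_i|$ and diameter $h_i$. If $u$ is the population density, the data are

$$s_i=\int_{\Omega_i}u,\qquad Z_i\sim\text{Poisson}\Big(n\int_{\Omega_i}pu\Big),\tag{1.1}$$

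with independent $Z_i$ and $n\ge1$.

For $\nu>0$ let $\|f\|_\nu$ be the largest of the suprema of the derivatives of order less than $\nu$ and the Hölder constants, with exponent $\nu+1-\lceil\nu\rceil$, of those of order $\lceil\nu\rceil-1$. For measurable $f$ let $\|f\|_0=\sup|f|$. Fix $L>1$ and put $\mathcal H_\nu=\{f:\|f\|_\nu\le L,\ f\ge1/L\}$. We assume throughout that

$$u\in\mathcal H_\alpha,\qquad p\in\mathcal H_\beta,\qquad \alpha\ge0,\qquad\beta>\tau=\alpha+1,$$

and we write $\gamma=\beta/(2\beta+d)$. The attainable error is

$$R(\mathcal P)=\inf_{\hat p}\ \sup_{p,u}\Big(E\int_\Omega(\hat p-p)^2\Big)^{1/2}.\tag{1.2}$$

We also consider *random* maps, whose law does not depend on $p$ or $u$. The estimate may then use the realized map, and the expectation in (1.2) includes the map.

Fix $\kappa>0$. A cell is *regular* if it contains a ball of radius $\kappa h_i$, and a map is regular if all its cells are. A regular map is *balanced* if $\min h_i\ge\kappa\max h_i$.

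**Problem I:** Find the order of $R(\mathcal P)$ for a given map.

**Problem II:** Find the order of the least $R(\mathcal P)$ among maps with at most $N$ cells.

Problem I is solved in Section 3 for all regular maps, subject to a local rank condition when $\alpha>1$. Roughly, accuracy $\varepsilon$ is available where every cube of side $\varepsilon^{1/\beta}$ has $\varepsilon^{-2}$ expected cases reported in cells of diameter at most $\varepsilon^{1/\tau}$. Larger cells do not help, however many cases they contain. In Section 4 we show that on a fixed map a quotient with a fixed linear numerator has pointwise error at least of order $n^{-\tau/(2\tau+d)}$, however large $\beta$ is.

Section 5 treats stationary random maps, and Section 6 solves Problem II. For sufficiently small $\kappa$ the least error has order

$$n^{-\gamma}+N^{-\beta/d}+e(n,N),\tag{1.3}$$

with $e(n,N)$ given by Table 1. The first two terms are present even when $u$ is known.

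| Table 1 | balanced maps | regular maps |
|---|---|---|
| fixed | $N^{-\tau/d}$ | $(nN)^{-1/(2+d/\beta+d/\tau)}$ |
| random | $N^{-(1+2\tau/d)\gamma}$ | $(Nn^{2\tau/(2\tau+d)})^{-\gamma}$ |

Section 7 examines the restriction on shape. When $\alpha=0$, no fixed map of any shape improves on the best regular one. When $\alpha>0$, finely interlaced cells remove the third term altogether.

We know of no earlier minimax result for the model (1.1). Volume matching goes back to Tobler [15] and [3]. The bias caused by unobserved variation within regions is the ecological bias of Robinson [12] and Wakefield [17], and the choice of regions was studied by Openshaw [11]. Manski and Tamer [10] treat identification when a regressor is known only to lie in an interval. For individual data the rate $n^{-\gamma}$ is classical (Stone [14]). Kelsall and Diggle [8] estimate risk by a quotient of kernel estimates. Holzmann and Meister [6] obtain optimal rates for a density ratio from two individual samples, assuming smoothness of the ratio.

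Several ideas used below have precedents. Fan [4] showed that a quotient of kernel estimates suffers from roughness of the design density, while a local polynomial fit does not. Rates defined by a local balance of bias and information appear in Gaïffas [5]. The gain from random boundaries is related to randomized quadrature (Bakhvalov [1]) and to dithered quantization (Schuchman [13]). For $N=n$ the upper right entry of Table 1 has the same form as a rate of Kennedy, Balakrishnan, Robins and Wasserman [9] for treatment effects.

The parameters $\alpha,\beta,L$ are taken as known. We do not treat the choice of smoothing parameters from the data.

## 2. Rates Which the Totals Cannot Separate.

The letters $c,C$ denote positive constants depending only on $d,\alpha,\beta,L$ and the constants in the hypotheses on the map. We write $A\asymp B$ if $cB\le A\le CB$. A constant estimate has bounded error, so in proving an upper bound we may assume that its right side is small.

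All polynomials will have bounded degree. By equivalence of norms, if $Q$ is a cube or ball of width $r$, then

$$|q(x)-q(y)|\le Cr^{-1}|x-y|\max_Q|q|,\qquad x,y\in3Q.\tag{2.1}$$

Fix $\zeta\in C^\infty$ with $0\le\zeta\le1$, supported in $[\frac14,\frac34]^d$ and equal to 1 on $[\frac38,\frac58]^d$. For a cube $Q=z+[0,r_Q]^d\subset\Omega$ put

$$\zeta_Q(x)=\zeta((x-z)/r_Q),\qquad \zeta_Q'=-r_Q\,\partial_1\zeta_Q .$$

Then

$$\int\zeta'_Q=0,\qquad\int f\zeta_Q'=r_Q\int(\partial_1f)\zeta_Q.\tag{2.2}$$

For cubes with disjoint interiors and $|t_Q|\le1$,

$$\Big\|\sum t_Qr_Q^\beta\zeta_Q\Big\|_\beta\le C,\qquad\Big\|\sum t_Qr_Q^\alpha\zeta'_Q\Big\|_\alpha\le C,\tag{2.3}$$

since each term has bounded norm and a pair of points meets at most two supports.

Given such cubes $Q_j$ with sides $r_j$, and a vector $\xi$ with $|\xi|\le1$, define

$$p_\theta=1+a_0\,\xi\cdot x+\sum_j\theta_jq_j,\qquad q_j=ar_j^\beta\zeta_{Q_j},\qquad\theta_j\in\{0,1\}.\tag{2.4}$$

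We first fix a small constant $a_0>0$. The constant $a>0$ is chosen last, as small as the arguments require. Then $p_\theta\in\mathcal H_\beta$. Except in Section 7 we use $\xi=(1,0,\dots,0)$, and then $\partial_1p_\theta\ge a_0/2$.

Let $H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. This is subadditive over independent observations, and for Poisson laws with means $\lambda,\lambda'$ it is at most $(\lambda-\lambda')^2/\lambda$.

Suppose that each $p_\theta$ is paired with a population density in $\mathcal H_\alpha$, possibly random, and let $\mathbb P_\theta$ be the law of the data. Let $H_j^2$ be the largest value of $H^2(\mathbb P_\theta,\mathbb P_{\theta'})$ over pairs differing only in the $j$th place. We use Assouad's lemma [16, Chapter 2] in the following form, obtained by applying the two-point bound on each $Q_j$. For uniformly distributed $\theta$ and every estimate,

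$$E\int(\hat p-p_\theta)^2\ge c\sum_{j:\,H_j^2\le1/4}r_j^{2\beta+d}.\tag{2.5}$$

We shall also use the density $f_0(y)=\cos^2(\pi y/2)$ on $[-1,1]$.

**Lemma 2.1:** Every fixed or random map with at most $N$ cells satisfies $R(\mathcal P)\ge c(n^{-\gamma}+N^{-\beta/d})$.

**Proof:** Take $u=1$, and let the $Q_j$ form a grid of side $r$. The priors will not depend on the map, so we may condition on it.

For the family (2.4) we have $H_j^2\le Ca^2nr^{2\beta+d}$. With $r\asymp n^{-1/(2\beta+d)}$, (2.5) gives the first term.

For the second we use the argument of van Trees. Take $r\asymp N^{-1/d}$ with $r^{-d}\ge2N$, and let $p=1+\sum\eta_jq_j$, where the $\eta_j$ are independent with density $f_0$. Projecting an estimate onto this convex family gives $\hat\eta$ with
$$\int(\hat p-p)^2\ge cr^{2\beta+d}|\hat\eta-\eta|^2 .$$
The law of the data depends on $\eta$ only through $N$ linear forms. If $w$ is a unit vector in their common kernel, then $E(w\cdot\hat\eta\mid\eta)$ is constant in the direction $w$. Integration by parts gives

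$$E\Big[w\cdot(\hat\eta-\eta)\sum_jw_j\frac{f_0'(\eta_j)}{f_0(\eta_j)}\Big]=1 .$$

The second factor has mean square $\pi^2$, so the first has mean square at least $\pi^{-2}$. Sum over an orthonormal basis of the kernel, whose dimension is at least $r^{-d}/2$. ∎

The next lemma conceals a change in the rate by moving people within cells.

**Lemma 2.2:** Fix a map and a family (2.4). Suppose there are numbers $b_i\ge0$ and functions $v_i$, vanishing outside $\Omega_i$ and with integral zero, such that

(i) $1+\sum t_iv_i\in\mathcal H_\alpha$ whenever all $|t_i|\le1$;

(ii) $\int p_\theta v_i\ge ab_i|\Omega_i|$ for all $\theta$, whenever $b_i>\min_jr_j^\beta$.

Then $R(\mathcal P)^2\ge c\sum r_j^{2\beta+d}$, where the sum is over those $j$ for which

$$nr_j^{2\beta}\sum_{i:\,b_i\le r_j^\beta}|\Omega_i\cap Q_j|\le1.\tag{2.6}$$

**Proof:** Let $J_i=\{j:r_j^\beta<b_i\}$. Put $u_\theta=1+\sum t_iv_i$, where $t_i=0$ if $J_i$ is empty, and otherwise

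$$t_i=-\Big(\int p_\theta v_i\Big)^{-1}\sum_{j\in J_i}\theta_j\int_{\Omega_i}q_j .$$

The $q_j$ have disjoint supports, so the last sum is at most $ab_i|\Omega_i|$. Hence $|t_i|\le1$ and $u_\theta\in\mathcal H_\alpha$. For every $\theta$ we have $s_i=|\Omega_i|$ and

$$\int_{\Omega_i}p_\theta u_\theta=\int_{\Omega_i}\Big(1+a_0\,\xi\cdot x+\sum_{j\notin J_i}\theta_jq_j\Big).$$

Therefore

$$H_j^2\le Cn\sum_{i:\,b_i\le r_j^\beta}\frac{(\int_{\Omega_i}q_j)^2}{|\Omega_i|}\le Ca^2nr_j^{2\beta}\sum_{i:\,b_i\le r_j^\beta}|\Omega_i\cap Q_j|,$$

and (2.5) applies. ∎

For a regular map the hypotheses hold with

$$b_i=h_i^\tau.\tag{2.7}$$

Indeed $\Omega_i$ contains a cube $S$ with $r_S\ge ch_i$. Let $v_i$ be a small constant multiple of $r_S^\alpha\zeta_S'$. Then (2.3) gives (i). By (2.2), $\int p_\theta v_i\ge ca_0h_i^{\tau+d}$, which gives (ii).

## 3. The Attainable Error for a Given Map.

For a dyadic cube $Q\subset\Omega$, let $A_Q$ be the union of the cells which meet $Q$ and satisfy $h_i^\tau\le r_Q^\beta$. These cells have $h_i\le r_Q$, so $A_Q\subset3Q$. Call $Q$ *rich* if

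$$n\,|A_Q|\,r_Q^{2\beta}\ge1,\tag{3.1}$$

and *poor* otherwise. Dyadic subcubes of a poor cube are poor, and so are all sufficiently small cubes. Thus the maximal poor cubes form a finite tiling $\mathcal Q$ of $\Omega$.

We need a local version of the rank assumption (2.9) of [3]. The map satisfies the *rank condition* with constant $\Lambda$ if, for each $i$ and each polynomial $q$ of degree less than $\alpha$,

$$\sup_{\Omega_i}|q|\le\Lambda\max_j\frac1{|\Omega_j|}\Big|\int_{\Omega_j}q\Big|.\tag{3.2}$$

The maximum is over the cells contained in the $\Lambda h_i$-neighborhood of $\Omega_i$. For $\alpha\le1$ every map satisfies this with $\Lambda=1$.

**Lemma 3.1:** Assume (3.2), and let $\hat u\in\mathcal H_\alpha$ have the same totals $s_i$ as $u$. Then

$$\Big|\int_{\Omega_i}p\,(u-\hat u)\Big|\le Ch_i^\tau|\Omega_i|.$$

**Proof:** Put $v=u-\hat u$ and fix $x_i\in\Omega_i$. We claim that $|v|\le Ch_i^\alpha$ on $\Omega_i$. This is clear for $\alpha=0$. Otherwise let $q$ be the Taylor polynomial of $v$ at $x_i$ of degree less than $\alpha$. On the cells occurring in (3.2), $|v-q|\le Ch_i^\alpha$ and $v$ has mean zero. So $|q|\le Ch_i^\alpha$ on $\Omega_i$, and the claim follows.

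Finally $\int_{\Omega_i}pv=\int_{\Omega_i}(p-p(x_i))v$, and $|p-p(x_i)|\le Ch_i$ on $\Omega_i$. ∎

**Theorem 3.1:** For every regular map satisfying the rank condition,

$$R(\mathcal P)^2\asymp\sum_{Q\in\mathcal Q}r_Q^{2\beta+d}.\tag{3.3}$$

The lower bound needs only regularity, and the upper bound needs only the rank condition. The constants do not depend on the number or the sizes of the cells.

**Proof:** Apply Lemma 2.2 to the cubes of $\mathcal Q$, with (2.7). Each of them is poor and so satisfies (2.6). This proves the lower bound.

For the upper bound fix a large power $K$ of 2. Call a dyadic cube *usable* if its $K^d$ dyadic subcubes of $1/K$ times its side are all rich. If $\Omega$ is not usable, the sum in (3.3) is at least $K^{-2\beta-d}$ and there is nothing to prove. Otherwise, for $x\in\Omega$ let $Q^*$ be a smallest usable cube containing $x$, and write its side as $Kr$, where $r=r(x)$.

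Choose any $\hat u\in\mathcal H_\alpha$ matching the totals $s_i$. For each of the $K^d$ subcubes $Q$ of $Q^*$ put

$$Y_Q=\frac{\sum_{\Omega_i\subset A_Q}Z_i}{n\sum_{\Omega_i\subset A_Q}s_i},\qquad\lambda_Q(f)=\frac{\int_{A_Q}f\hat u}{\int_{A_Q}\hat u}.$$

Let $\hat q$ minimize $\sum_Q(Y_Q-\lambda_Q(q))^2$ over polynomials of degree less than $\beta$, and set $\hat p(x)=\hat q(x)$.

By Lemma 3.1, $|EY_Q-\lambda_Q(p)|\le Cr^\beta$. By (3.1), $\operatorname{Var}Y_Q\le C/(n|A_Q|)\le Cr^{2\beta}$. If $T$ is the Taylor polynomial of $p$ at $x$ of degree less than $\beta$, it follows that $E(Y_Q-\lambda_Q(T))^2\le Cr^{2\beta}$.

Each $\lambda_Q$ is an average over a subset of $3Q$. So by (2.1), for $K$ large,

$$\max_{Q^*}|q|\le2\max_Q|\lambda_Q(q)|.\tag{3.4}$$

Least squares is an orthogonal projection, so $\sum\lambda_Q(\hat q-T)^2\le\sum(Y_Q-\lambda_Q(T))^2$. Hence

$$E(\hat p(x)-p(x))^2\le Cr(x)^{2\beta}.\tag{3.5}$$

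A child of $Q^*$ containing $x$ is not usable. It therefore contains a poor cube $Q'$ of side $r(x)/2$. The parent of $Q'$ is rich, so $Q'\in\mathcal Q$. A given $Q'$ arises in this way only for $x$ in its ancestor of side $Kr_{Q'}$. Thus

$$\int_\Omega r(x)^{2\beta}dx\le4^\beta K^d\sum_{Q'\in\mathcal Q}r_{Q'}^{2\beta+d},$$

which with (3.5) completes the proof. ∎

**Corollary 3.1:** Every balanced map with $N$ cells has $R(\mathcal P)\asymp n^{-\gamma}+N^{-\tau/d}$. The upper bound also holds for the root mean square error at each point.

**Proof:** All the $h_i$ are comparable to $h=\max h_i\asymp N^{-1/d}$. By (3.1), every $Q\in\mathcal Q$ has $r_Q^\beta\asymp n^{-\gamma}+h^\tau$.

It remains to check (3.2) for small $h$. Enclose $\Omega_i$ in a cube of side $Kh$ inside $\Omega$. By (2.1), a cell containing a point where $|q|$ is largest on this cube has a mean of modulus at least half that maximum. Now apply (3.3) and (3.5). ∎

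**Remark:** Small regions are often densely populated. One may allow for this by replacing $n$ in (1.1) with arbitrary known factors $n_i>0$. Theorem 3.1 then holds with $n|A_Q|$ replaced by $\sum_{\Omega_i\subset A_Q}n_i|\Omega_i|$. In the proof, the weights $n_i$ are inserted in (2.6), in $\lambda_Q$, and in the denominator of $Y_Q$.

## 4. Quotients With a Linear Numerator.

With fixed weights and a fixed smoothing parameter, the estimate proposed in [3] has the form

$$\hat p(x)=\frac{n^{-1}\sum_ik_iZ_i}{\hat u}.\tag{4.1}$$

Here $\hat u\ne0$ is a function of the $s_i$, and the $k_i$ do not depend on the data. Both may depend on $x$, $n$ and the map.

**Theorem 4.1:** For every fixed map, every $x\in\Omega$ and every estimate (4.1),

$$\sup_{p,u}\big(E(\hat p(x)-p(x))^2\big)^{1/2}\ge cn^{-\tau/(2\tau+d)}.$$

**Proof:** Call the left side $\varepsilon$, and assume $\varepsilon\le\frac12$. Let $k$ equal $k_i$ on $\Omega_i$ and zero outside $\Omega$. The bias for $p=1$ is at most $\varepsilon$, so $|\hat u|\le2|\int ku|$. Comparing with the bias for $p(y)=1+a_0(y_l-x_l)$, $l=1,\dots,d$, we get

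$$\Big|\int k(y)(y-x)u(y)\,dy\Big|\le C\varepsilon\Big|\int ku\Big|,\qquad u\in\mathcal H_\alpha.\tag{4.2}$$

Since $\hat u\ne0$, we have $\int k\ne0$, and we may scale $k$ and $\hat u$ so that $\int k=1$. The variance for $p=u=1$ then gives $\int k^2\le4n\varepsilon^2$.

Put $F(\omega)=\int k(y)e^{i\omega\cdot(y-x)}dy$. Apply (4.2) to $u=1$ and to

$$u(y)=1+c(1+|\omega|)^{-\alpha}\cos(\omega\cdot(y-x)+\vartheta),\qquad\vartheta=0,\ \pi/2 .$$

This gives $|\nabla F(\omega)|\le C\varepsilon(1+|\omega|)^\alpha(1+|F(\omega)|)$. Since $F(0)=1$, integration along rays shows that $|F-1|\le\frac12$ for $|\omega|\le c\varepsilon^{-1/\tau}$. By Plancherel's theorem $\int k^2\ge c\varepsilon^{-d/\tau}$. Hence $n\varepsilon^{2+d/\tau}\ge c$. ∎

By Corollary 3.1, such quotients are of suboptimal pointwise order on balanced maps when $n\to\infty$ and $N/n^{d/(2\tau+d)}\to\infty$. The theorem does not cover weights or smoothing parameters chosen from the data.

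## 5. Smoothing the Quotient: Maps With Random Boundaries.

We now pass the cases and the population through the same local operator, divide, and then smooth with the fitted population as weight. This weight makes the ecological bias cancel on the average.

Fix an integer $m\ge\alpha+\beta$ such that

$$2(\beta-\tau)(m+1)\ge\beta(2\tau+d).\tag{5.1}$$

A *probe* of radius $h$ at $t$ is a function $k_t$ which is constant on each cell, vanishes outside the ball $B(t,h)$, and satisfies

$$\int k_tq=q(t)\quad(\deg q\le m),\qquad\int|k_t|\le1+L^{-2}.\tag{5.2}$$

**Lemma 5.1:** There is a constant $D$ with the following property. If a partition of $R^d$ has cells of diameter at most $h$, then at each $t$ there is a probe of radius $2Dh$. It depends only on the cells meeting $B(t,Dh)$, its construction commutes with translations, and $\int|k_t(y)|\,dt\le C$ for all $y$.

**Proof:** Let $B=B(t,Dh)$. Let $\Pi$ denote averaging over cells, and let $S$ be the orthogonal projection of $L^2(B)$ onto the polynomials of degree at most $m$. In this proof the constants do not depend on $D$. By (2.1), for such polynomials
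$$\max_B|S\Pi q-q|\le CD^{-1}\max_B|q| .$$
So for large $D$ the restriction of $S\Pi$ to polynomials has an inverse of norm at most 2. Let $q_f$ be the image of $S\Pi f$ under this inverse. Then $q_f=f$ when $f$ is a polynomial, and

$$\max_B|q_f|\le C|B|^{-1}\int_{2B}|f| .$$

Define $k_t$ by

$$\int k_tf=(\Pi f)(t)+q_f(t)-(\Pi q_f)(t).$$

This depends only on $\Pi f$ and reproduces polynomials. The kernel of the first term is the normalized indicator of the cell containing $t$, and it has integral 1 in each variable. By (2.1), the other two terms together have a kernel bounded by $CD^{-1}|B|^{-1}$ and supported in $2B$. Taking $D$ large gives (5.2) and the last assertion. ∎

Let $h\le\rho$, let $\varphi>0$, and put $\Omega_\rho=[\rho,1-\rho]^d$. Suppose we have a measure $\sigma$ on $\Omega_\rho$, and a probe of radius $h$ at $\sigma$-almost every $t$, such that

$$\sigma(S)\asymp\rho^d\ \text{ for all cubes }S\subset\Omega_\rho\text{ of side }\rho,\qquad\sup_y\int|k_t(y)|\,\sigma(dt)\le C/\varphi .\tag{5.3}$$

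For a random map these conditions are to hold almost surely. With $k_{t,i}$ the value of $k_t$ on $\Omega_i$, put

$$U(t)=\sum_ik_{t,i}s_i,\qquad G(t)=n^{-1}\sum_ik_{t,i}Z_i .$$

By (5.2) the negative part of $k_t$ has integral at most $1/(2L^2)$. Hence $U\ge1/(2L)$.

Let $C_1\rho\le r\le1$, with $C_1$ a large constant. For $x\in\Omega$ fix a cube $Q\subset\Omega$ of side $r$ containing $x$. Let $\hat q$ minimize

$$\int\Big(\frac GU-q\Big)^2U\,\zeta_Q\,d\sigma\tag{5.4}$$

over polynomials of degree less than $\beta$, and set $\hat p(x)=\hat q(x)$.

To describe the error, let $T$ be the Taylor polynomial of $p$ at $x$, and define

$$b(t)=\int k_t(y)\,(T(y)-T(t))\,u(y)\,dy,\qquad I_\Psi=\int\Psi b\,d\sigma.\tag{5.5}$$

Here $\Psi$ runs over the products of $r^{-d}\zeta_Q(t)$ with the monomials in $(t-x)/r$ of degree less than $\beta$.

**Lemma 5.2:** We have $|b|\le Ch^\tau$, $|I_\Psi|\le Ch^\tau$, and

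$$E(\hat p(x)-p(x))^2\le C\Big(r^{2\beta}+\frac1{n\varphi r^d}+\max_\Psi EI_\Psi^2\Big).\tag{5.6}$$

**Proof:** In $b(t)$ replace $u$ by its Taylor polynomial at $t$ of degree less than $\alpha$, taken as zero if $\alpha=0$. This changes $b(t)$ by at most $Ch\cdot h^\alpha$, and the new integral vanishes by (5.2). Since $\int|\Psi|\,d\sigma\le C$, the first two bounds follow.

A polynomial $q$ satisfies $|q|\ge c\max_Q|q|$ on some cube of side $cr$ on which $\zeta_Q=1$. By (5.3), for $C_1$ large,

$$r^{-d}\int q^2U\zeta_Q\,d\sigma\ge c\max_Qq^2 .$$

For $q=\hat q-T$ the normal equations give $\int q^2U\zeta_Q\,d\sigma=\int(G-TU)q\zeta_Q\,d\sigma$. Expanding $q$ in monomials, we obtain

$$|\hat p(x)-p(x)|\le C\sum_\Psi\Big|\int(G-TU)\Psi\,d\sigma\Big| .$$

Now

$$G(t)-T(t)U(t)=\Big(G(t)-\int k_tpu\Big)+\int k_t(p-T)u+b(t).$$

The second term is $O(r^\beta)$ on the support of $\Psi$, and the third contributes $I_\Psi$. Given the map, the contribution of the first has mean zero and variance $n^{-1}\int f^2pu$, where $f(y)=\int\Psi(t)k_t(y)\,\sigma(dt)$. Since $\int|f|\le C$ and $\sup|f|\le C/(\varphi r^d)$, (5.6) follows. ∎

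Call a random system of probes *homogeneous* if

$$E\iint F(t,y)k_t(y)\,dy\,\sigma(dt)=\iint F(t,y)\bar k(y-t)\,dy\,dt\tag{5.7}$$

for all bounded $F$ vanishing when $t\notin\Omega_\rho$. Here $\bar k$ is to vanish outside $B(0,h)$ and to satisfy (5.2) with $t=0$.

**Lemma 5.3:** If the probes are homogeneous and $h^{2\tau+d}\le Cr^{2\beta+d}$, then $|EI_\Psi|\le Cr^\beta$.

**Proof:** By (5.7),

$$EI_\Psi=\int_Qu(y)\int\bar k(z)\,\Psi(y-z)\,\big(T(y)-T(y-z)\big)\,dz\,dy .$$

The rough function $u$ now stands outside the inner integral. The factor multiplying $\bar k(z)$ vanishes at $z=0$, and its derivatives of order $m+1$ are $O(r^{-d-m-1})$. By (5.2), $|EI_\Psi|\le C(h/r)^{m+1}$. The hypothesis gives $h/r\le Cr^{2(\beta-\tau)/(2\tau+d)}$, and (5.1) completes the proof. ∎

For a lower bound, Lemma 2.2 is no longer available, since the population may not depend on the map. We use instead a random population which fluctuates on many scales at once.

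**Lemma 5.4:** Suppose that at most $N$ cells of a random map meet $\Omega'=[\frac14,\frac34]^d$, and that these cells are regular. Then

$$R(\mathcal P)\ge c\,(Nn^{2\tau/(2\tau+d)})^{-\gamma}.$$

If their diameters are also at least a fixed multiple of $N^{-1/d}$, then $R(\mathcal P)\ge cN^{-(1+2\tau/d)\gamma}$.

**Proof:** Let $0<h_*\le1$, and put

$$u=1+c_1h_*^\tau\sum_{r_S\ge h_*}\eta_S\,r_S^{-1}\zeta_S' .\tag{5.8}$$

The sum is over dyadic cubes $S\subset\Omega$, and the $\eta_S$ are independent with density $f_0$. By (2.3) the terms with $r_S=\ell$ contribute at most $Cc_1(h_*/\ell)^\tau$ to $\|u-1\|_\alpha$. These bounds are summable, so $u\in\mathcal H_\alpha$ for small $c_1$.

Use the family (2.4), with cubes $Q_j$ of side $r$ tiling $\Omega'$. The prior does not depend on the map, and we condition on the map.

Call a cell meeting $\Omega'$ *large* if it contains a dyadic cube of side at least $h_*$, and let $S_i$ be a largest such cube. By regularity $r_{S_i}\ge ch_i$. The other cells meeting $\Omega'$ have $h_i\le Ch_*$.

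Reveal all the $\eta_S$ except the $\eta_{S_i}$, which can only decrease the Bayes risk. By (2.2) the totals $s_i$ are then determined, and given $\theta$ the counts $Z_i$ are independent. For a large cell, $Z_i$ is Poisson with random mean $n(A_i+B_i\eta_{S_i})$, where $A_i$ and $B_i$ depend on $\theta$ and

$$B_i=c_1h_*^\tau\int(\partial_1p_\theta)\zeta_{S_i}\ge ch_*^\tau|\Omega_i| .$$

Changing $\theta_j$ changes $A_i$ and $B_i$ by at most $Car^\beta|\Omega_i\cap Q_j|$.

The function $\sqrt{f_0}$ is Lipschitz and has compact support. So the square root of the density of $A+B\eta$ has derivatives in $A$ and $B$ of $L^2$ norm at most $C/B$. Passing from the mean to the count cannot increase $H$. A large cell therefore contributes to $H_j^2$ at most

$$Ca^2r^{2\beta}h_*^{-2\tau}\,\frac{|\Omega_i\cap Q_j|}{|\Omega_i|}.\tag{5.9}$$

Any other cell contributes at most $Ca^2r^{2\beta}n|\Omega_i\cap Q_j|$.

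For the first assertion take $h_*=n^{-1/(2\tau+d)}$. The other cells meeting $\Omega'$ then have $n|\Omega_i|\le Ch_*^{-2\tau}$, so (5.9) holds for them too. For the second take $h_*=cN^{-1/d}$, so that every cell meeting $\Omega'$ is large. In both cases

$$\sum_jH_j^2\le Ca^2Nr^{2\beta}h_*^{-2\tau}.$$

Choose $r^{2\beta+d}\asymp h_*^{2\tau}/N$. The sum is then at most $Ca^2r^{-d}$, so at least half the cubes have $H_j^2\le\frac14$. By (2.5), $R(\mathcal P)\ge c(h_*^{2\tau}/N)^\gamma$. ∎

Consider now a random locally finite partition of $R^d$ into cells of positive volume and diameter at most $h$. It is *stationary* if its law is invariant under translations. It is *weakly dependent* if

$$|\operatorname{Cov}(X,X')|\le C(1+|t-t'|/h)^{-d-1}\tag{5.10}$$

whenever $X$ and $X'$ are bounded by 1 and are determined by the cells meeting $B(t,Dh)$ and $B(t',Dh)$ respectively.

An example is the dead leaves model [2]. Balls of diameter $h$ fall according to a Poisson process in space and time, and each point is assigned to the first ball covering it. Its range of dependence is a multiple of $h$.

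**Theorem 5.1:** Let $h<\frac14$, and let $\mathcal P$ be the trace on $\Omega$ of a stationary, weakly dependent partition with cells of diameter at most $h$. Then

$$R(\mathcal P)\le C\,(n^{-1}+h^{2\tau+d})^\gamma.\tag{5.11}$$

The estimate attaining this bound does not use the law of the partition. If the cells of the partition of $R^d$ are regular and have diameters at least $\kappa h$, the order in (5.11) is exact.

**Proof:** Use the probes of Lemma 5.1, with $\sigma$ Lebesgue measure, $\rho=2Dh$ and $\varphi=1$. By stationarity they are homogeneous, with $\bar k=Ek_0$. By (5.10) and the bound $|b|\le Ch^\tau$,

$$\operatorname{Var}I_\Psi\le Ch^{2\tau}r^{-2d}\iint_{Q\times Q}(1+|t-t'|/h)^{-d-1}dt\,dt'\le Ch^{2\tau+d}r^{-d}.$$

Take $r^{2\beta+d}=n^{-1}+h^{2\tau+d}$. We may assume that $r$ is small. Then $h/r$ is small because $\beta>\tau$, so $r\ge C_1\rho$. Lemmas 5.2 and 5.3 give (5.11).

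For the lower bound, the cells meeting $\Omega'$ are not cut by the boundary of $\Omega$, and there are $O(h^{-d})$ of them. Apply Lemma 5.4 and the first part of Lemma 2.1, which uses no bound on the number of cells. ∎

Thus random boundaries replace the bias $h^\tau$ of Corollary 3.1 by a noise equivalent to that of $h^{-2\tau-d}$ cases.

## 6. The Problem of Choosing the Map.

One construction gives all the upper bounds in Table 1. It scatters small, finely divided blocks over a coarse grid.

Apply Lemma 5.1 to a cubic grid. For a sufficiently large odd constant $K$, we obtain a probe at the center of a cube which is supported in that cube and constant on its $K^d$ congruent subcubes.

We may assume that $N$ is large. Choose an integer $M\asymp N^{1/d}$ with $(K^d+1)M^d\le N$, and divide $\Omega$ into cubes $W_j$ of side $1/M$. Color them with $2^d$ ordered colors according to the parities of their coordinates. Cubes which touch then have different colors.

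Let $0<h\le c_0/M$, with $c_0$ small. In each $W_j$ not touching $\partial\Omega$ choose a uniformly distributed point $t_j$, independently. Its *block* is the cube of diameter $h$ centered at $t_j$. Keep this block unless it meets the block, kept or not, of a cube of lower color. The kept blocks are disjoint, and those of the lowest color are always kept. Moreover

$$\pi_j(t)=\Pr(\text{block }j\text{ is kept}\mid t_j=t)\ge1-3^d(2hM)^d\ge\tfrac12 .$$

The cells are the $K^d$ subcubes of each kept block, and what remains of each $W_j$ after the kept blocks are removed. There are at most $N$ cells. The concentric cube of half the side of $W_j$ meets at most one block, so the remainder contains a ball of radius $c/M$. For small $\kappa$ the map is therefore regular, and it is balanced when $h=c_0/M$.

**Lemma 6.1:** Each realization of this map, regarded as a fixed map, satisfies

$$R\le C\big(N^{-\beta/d}+(nNh^d)^{-\gamma}+h^\tau\big).\tag{6.1}$$

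The random map satisfies

$$R\le C\big(N^{-\beta/d}+(nNh^d)^{-\gamma}+(h^{2\tau}/N)^\gamma\big).\tag{6.2}$$

**Proof:** The probes at the kept points $t_j$ are translates of a single function $\bar k$, with $|\bar k|\le Ch^{-d}$. Let $\rho=3/M$, and let $\sigma$ be the restriction to $\Omega_\rho$ of

$$M^{-d}\sum_{j\text{ kept}}\pi_j(t_j)^{-1}\delta_{t_j}.$$

Every cube of side $\rho$ in $\Omega_\rho$ contains a $W_j$ of the lowest color, and the probes have disjoint supports. So (5.3) holds with $\varphi=(Mh)^d$. Lemma 5.2 with $|I_\Psi|\le Ch^\tau$ gives (6.1), on taking

$$r=C_1\rho+(nNh^d)^{-1/(2\beta+d)}.$$

By the choice of the weights, $E\sigma$ is Lebesgue measure on $\Omega_\rho$. Hence the probes are homogeneous. The variable $I_\Psi$ is a sum of $O((Mr)^d)$ terms, each bounded by $Ch^\tau(Mr)^{-d}$. The $j$th term depends only on the points chosen in $W_j$ and its neighbors. Therefore $\operatorname{Var}I_\Psi\le Ch^{2\tau}/(Nr^d)$. Now take

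$$r=C_1\rho+\big((nNh^d)^{-1}+h^{2\tau}/N\big)^{1/(2\beta+d)}.$$

Since $h^d\le C/N$, Lemma 5.3 applies, and (5.6) gives (6.2). ∎

**Theorem 6.1:** Let $\kappa$ be sufficiently small in terms of $d,\alpha,\beta,L$. In each of the four classes of Table 1, the infimum of $R(\mathcal P)$ over maps with at most $N$ cells has order $n^{-\gamma}+N^{-\beta/d}+e(n,N)$, uniformly in $n\ge1$ and $N\ge1$.

**Proof:** For the upper bounds apply Lemma 6.1 with the following values of $h$:

- for balanced maps, $h=c_0/M$;
- for fixed regular maps, $h=\min(c_0/M,\ e(n,N)^{1/\tau})$;
- for random regular maps, $h=\min(c_0/M,\ n^{-1/(2\tau+d)})$.

When $h=c_0/M$, the middle term in (6.1) and (6.2) has order $n^{-\gamma}$. Otherwise it equals $e(n,N)$. In all cases the last term is at most $Ce(n,N)$.

For the lower bounds, Lemma 2.1 gives the first two terms. Lemma 5.4 gives both random entries, and Corollary 3.1 gives the fixed balanced entry.

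For a fixed regular map use Lemma 2.2, with (2.7) and a grid of side $r$. Since $|\Omega_i|\le h_i^d$,

$$\sum_{i:\,b_i\le r^\beta}|\Omega_i|\le C_2Nr^{\beta d/\tau}\tag{6.3}$$

with a constant $C_2\ge1$. Let $r$ be the largest dyadic number such that $2C_2nNr^{2\beta+d+\beta d/\tau}\le1$. By (6.3) the left side of (2.6) has average at most $\frac12$ over the grid. So (2.6) holds for at least half the cubes, and

$$R(\mathcal P)\ge cr^\beta\ge c(nN)^{-1/(2+d/\beta+d/\tau)}.\qquad∎$$

Comparing the three terms, we obtain

**Corollary 6.1:** For $\kappa$ as in Theorem 6.1, the order $n^{-\gamma}$ can be attained by fixed regular maps if and only if $N$ is at least of order $n^{d\gamma/\tau}$. It can be attained by random regular maps if and only if $N$ is at least of order $n^{d/(2\tau+d)}$.

The second threshold does not depend on $\beta$. For $d=2$, $\alpha=0$, $\beta=2$ the two thresholds are $n^{2/3}$ and $n^{1/2}$. If only $N=n^{1/3}$ cells are allowed in this example, a fixed balanced map has error of order $n^{-1/6}$. Random boundaries improve this to $n^{-2/9}$, unequal sizes to $n^{-4/15}$, and both together to $n^{-5/18}$.

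**Remark:** The proofs of Lemma 2.1 and of (6.1) use neither $\beta>\tau$ nor (5.1). For $0<\beta\le\tau$ they give the order $n^{-\gamma}+N^{-\beta/d}$ in all four classes. So $\beta>\tau$ is exactly the range in which ignorance of $u$ can affect Problem II.

## 7. Fixed Maps With Cells of Other Shapes.

**Theorem 7.1:** Consider fixed maps with at most $N$ cells.

(a) Suppose either that $\alpha=0$ and the cells are arbitrary, or that $d\ge2$, $\alpha\le1/(d-1)$ and the cells are convex. Then

$$R(\mathcal P)\ge c\big(n^{-\gamma}+N^{-\beta/d}+(nN)^{-1/(2+d/\beta+d/\tau)}\big).$$

(b) If $\alpha>0$ and the cells are arbitrary, the infimum of $R(\mathcal P)$ has order $n^{-\gamma}+N^{-\beta/d}$.

**Proof:** (a) A thin cell lying along a level set of $p$ has little ecological bias. We show that for a suitable direction $\xi$ in (2.4) such cells have small total volume.

We first attach to each cell a positive definite matrix $V_i$, with eigenvalues $\ell_1\le\dots\le\ell_d$, such that $|\Omega_i|\le C\det V_i$. For each $\xi\ne0$ we also find functions $v_i$, vanishing outside $\Omega_i$ and with integral zero, which satisfy $|v_i|\le1$, condition (i) of Lemma 2.2, and

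$$\int(\xi\cdot x)\,v_i\ge cb_i|\Omega_i|,\qquad b_i=\ell_1^\alpha|V_i\xi| .\tag{7.1}$$

We use John's theorem [7]: a convex body contains an ellipsoid whose dilation by $d$ about its center contains the body, and the ellipsoid may be taken concentric if the body is symmetric.

For a convex cell write this ellipsoid as $z+V_iB$, with $B$ the unit ball. Fix a nonzero smooth radial function $\chi\ge0$ supported inside $B$, and put

$$v_i(z+V_iy)=c\,\ell_1^\alpha\,\frac{V_i\xi\cdot y}{|V_i\xi|}\,\chi(y).$$

Its norm $\|v_i\|_\alpha$ is at most a multiple of $c$, and a change of variables gives (7.1).

For $\alpha=0$ let $z$ be the centroid of the cell. The mean of $|\xi\cdot(x-z)|$ over the cell is a norm in $\xi$. By John's theorem it is comparable to $|V_i\xi|$ for some $V_i$. By Markov's inequality, half of the cell lies in a box with sides $C\ell_1,\dots,C\ell_d$, so $|\Omega_i|\le C\det V_i$. Take for $v_i$ a small multiple of the difference between $\operatorname{sign}(\xi\cdot(x-z))$ and its mean over the cell. This gives (7.1).

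Now use a grid of side $r$, and put $\varepsilon=r^\beta$. If $b_i>\varepsilon$, then

$$\int p_\theta v_i\ge(ca_0b_i-a\varepsilon)|\Omega_i|\ge ab_i|\Omega_i|,$$

which is condition (ii) of Lemma 2.2.

Let $\xi$ be uniform in the shell $\frac12\le|\xi|\le1$. The event $b_i\le\varepsilon$ is empty unless $\ell_1^\tau\le2\varepsilon$. On this event the coordinates of $\xi$ along the eigenvectors of $V_i$ satisfy $|\xi_l|\le\varepsilon\ell_1^{-\alpha}/\ell_l$ for $l=2,\dots,d$. Hence

$$|\Omega_i|\Pr(b_i\le\varepsilon)\le C\varepsilon^{d-1}\ell_1^{\,1-\alpha(d-1)}\le C\varepsilon^{d/\tau},$$

where the last step uses $\alpha(d-1)\le1$. So (6.3) holds for some $\xi$, and we conclude as in Theorem 6.1.

(b) The lower bound is Lemma 2.1. For the upper bound take a grid of side $r\asymp n^{-1/(2\beta+d)}+N^{-1/d}$, coarse enough that the construction below has at most $N$ cells.

On a grid cube $Q$, let $B_\nu$ be the tensor product Bernstein polynomials of degree $2\lceil\beta\rceil$ in each variable. They are non-negative and sum to 1. Cut $Q$ into cubes $S$ of side $\delta$, and cut each $S$ into slabs of volumes $\int_SB_\nu$. Let the cell $\Omega_{Q,\nu}$ be the union of the slabs with index $\nu$. For $f=u$ and $f=pu$,

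$$\Big|\int_{\Omega_{Q,\nu}}f-\int_QB_\nu f\Big|\le C\delta^{\min(\alpha,1)}|Q|\le r^\beta|Q|$$

if $\delta$ is small enough.

Each monomial $w$ of degree at most $2\lceil\beta\rceil$, scaled to $Q$, is a combination of the $B_\nu$ with bounded coefficients. So the census gives $|Q|^{-1}\int_Qwu$ with error $O(r^\beta)$. The counts give $|Q|^{-1}\int_Qwpu$ with root mean square error $O(r^\beta+(nr^d)^{-1/2})=O(r^\beta)$.

These numbers are the entries of the normal equations for the best approximation to $p$ in $L^2(Q,u\,dx)$ by polynomials of degree less than $\beta$. The matrix of these equations is uniformly positive definite, since $u\ge1/L$. For small $r$, solving the estimated equations therefore recovers that polynomial with root mean square error $O(r^\beta)$. The polynomial differs from $p$ by $O(r^\beta)$ in quadratic mean on $Q$. Summing over the grid completes the proof. ∎

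## REFERENCES

[1] Bakhvalov, N. S., On the approximate calculation of multiple integrals (1959). English translation, J. Complexity 31 (2015), 502-516.

[2] Bordenave, C., Y. Gousseau and F. Roueff, The dead leaves model: a general tessellation modeling occlusion, Adv. Appl. Probab. 38 (2006), 31-46.

[3] Dyn, N. and G. Wahba, On the estimation of functions of several variables from aggregated data, University of Wisconsin-Madison, Mathematics Research Center TSR #1974, July 1979.

[4] Fan, J., Design-adaptive nonparametric regression, J. Amer. Statist. Assoc. 87 (1992), 998-1004.

[5] Gaïffas, S., Convergence rates for pointwise curve estimation with a degenerate design, Math. Methods Statist. 14 (2005), 1-27.

[6] Holzmann, H. and A. Meister, Local polynomial density ratio estimation, arXiv:2609.38412 (2026).

[7] John, F., Extremum problems with inequalities as subsidiary conditions, in Studies and Essays Presented to R. Courant, Interscience, 1948, 187-204.

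[8] Kelsall, J. E. and P. J. Diggle, Kernel estimation of relative risk, Bernoulli 1 (1995), 3-16.

[9] Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman, Minimax rates for heterogeneous causal effect estimation, Ann. Statist. 52 (2024), 793-816.

[10] Manski, C. F. and E. Tamer, Inference on regressions with interval data on a regressor or outcome, Econometrica 70 (2002), 519-546.

[11] Openshaw, S., The Modifiable Areal Unit Problem, Geo Books, Norwich, 1984.

[12] Robinson, W. S., Ecological correlations and the behavior of individuals, Amer. Sociol. Rev. 15 (1950), 351-357.

[13] Schuchman, L., Dither signals and their effect on quantization noise, IEEE Trans. Commun. Technol. 12 (1964), 162-165.

[14] Stone, C. J., Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982), 1040-1053.

[15] Tobler, W. R., Smooth pycnophylactic interpolation for geographical regions, J. Amer. Statist. Assoc. 74 (1979), 519-530.

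[16] Tsybakov, A. B., Introduction to Nonparametric Estimation, Springer, 2009.

[17] Wakefield, J., Ecologic studies revisited, Annu. Rev. Public Health 29 (2008), 75-90.
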